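# A query-optimal quantum least squares Monte Carlo algorithm for stochastic optimal stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum least squares Monte Carlo (LSM) algorithm of Doriguello, Luongo, Bao, Rebentrost and Santha treats optimal stopping problems with $T$ dates and $m$ basis functions. Its guarantee multiplies the approximation error of the basis by $5^T$. Reaching sampling error $\epsilon$ costs $\widetilde O(5^TTm^4/\epsilon)$ queries to the path oracle, times a polynomial in the conditioning of the basis.

In the same model, we give an algorithm that makes $\widetilde O(mT/\epsilon)$ queries, multiplies the approximation error by $O(\sqrt T)$, and depends only polylogarithmically on the conditioning. It returns a near-optimal stopping time as well as the value. We prove that $\Omega(mT/\epsilon)$ queries are needed to find such a stopping time, and that the factor $\sqrt T$ is unavoidable even for the value. For $n$-times differentiable continuation values in dimension $d$, the optimal exponent of $1/\epsilon$ for finding a stopping time is $1+d/n$.

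## 1 Introduction

An optimal stopping problem asks when to interrupt a random process, knowing only its past, so as to collect the largest expected reward. The standard example in finance is an American or Bermudan option, whose holder chooses at each date between exercising and waiting. When many assets are involved, the value of waiting is usually estimated by regression on simulated paths. This is the least squares Monte Carlo (LSM) approach of Tsitsiklis and Van Roy [TVR01] and Longstaff and Schwartz [LS01].

A quantum computer estimates an expectation to accuracy $\epsilon$ with about $1/\epsilon$ calls to a sampler, rather than $1/\epsilon^2$ [Mon15]. Doriguello, Luongo, Bao, Rebentrost and Santha [DLB+22] carried this speedup over to LSM. Their bounds are exponential in the number of dates, and they asked whether this could be improved. This paper determines, up to logarithmic factors, how many queries are needed to find a near-optimal stopping time in their model.

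### 1.1 Problem statement and past results

Let $(X_t)_{t=0}^T$ be a Markov chain on a finite set $E\subset\mathbb R^d$, with $X_0$ deterministic, and let $\rho_t$ be the law of $X_t$. The payoffs $Z_t=z_t(X_t)$ are normalized to lie in $[0,1]$. The chain is accessible only through an oracle that prepares a superposition of whole paths.

**Problem 1.** Approximate $\mathcal U_0:=\sup_\tau\mathbb E[Z_\tau]$, and find a stopping time that nearly attains the supremum.

For each date $0<t<T$ we are given basis functions $\vec e_t=(e_{t,1},\dots,e_{t,m})$. Let $\eta_t$ be the $L^2(\rho_t)$ distance from their span to the true continuation value at date $t$. Let $L\ge1$ bound their $L^2$ norms, and let $\sigma_{\min}$ be a lower bound on the eigenvalues of their Gram matrices.

#### 1.1.1 Least squares Monte Carlo algorithms

The general error bounds for the Longstaff–Schwartz algorithm in [Egl05, Zan20] are exponential in $T$ when expressed through the $\eta_t$. For value regression with exact projections, a Pythagorean argument of [TVR01] bounds the error by $(\sum_t\eta_t^2)^{1/2}$.

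The main theorem of [DLB+22] estimates $\mathcal U_0$ with error $5^T(\epsilon+\max_t\eta_t)$ in time $\widetilde O(T^2m^4L^4/(\sigma_{\min}^2\epsilon))$. That paper also has a bound linear in $T$, but in terms of the continuation values of the algorithm's own stopping times. For continuation values in $C^n$ it obtains time $\widetilde O((5^T/\epsilon)^{1+4d/n})$, apart from conditioning factors.

#### 1.1.2 Other quantum algorithms

Miyamoto [Miy22] uses Chebyshev interpolation for analytic continuation values. Sun, Wang and Blanchet [SWB26] estimate $\mathcal U_0$ without any basis, at cost $\epsilon^{-1}\log^{O(T)}(1/\epsilon)$ for constant $T$. Doriguello [Dor26] finds near-optimal policies for Markov decision processes with $S$ states, $A$ actions and horizon $H$ using $\widetilde O(H^{2.5}S\sqrt A/\epsilon)$ queries. All three need a simulator that can be restarted from a chosen state, which the path oracle does not provide.

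### 1.2 Our results

**Theorem 1** (Informal version of Theorem 10). *A quantum algorithm making $\widetilde O(mT/\epsilon)$ queries outputs a number $\widetilde{\mathcal U}_0$ and a stopping time $\tau$ such that, with high probability,*
$$\max\big\{|\widetilde{\mathcal U}_0-\mathcal U_0|,\ \mathcal U_0-\mathbb E[Z_\tau]\big\}\le\epsilon+O\Big(\sqrt{\textstyle\sum_t\eta_t^2}\Big).$$

**Theorem 2** (Informal version of Theorems 11 and 12). *Finding an $\epsilon$-optimal stopping time requires $\Omega(mT/\epsilon)$ quantum queries, or $\Omega(mT/\epsilon^2)$ classical paths, even if all $\eta_t$ vanish. No query bound independent of the state space allows an error $\epsilon+o(\sqrt T)\max_t\eta_t$ for the value.*

The table compares the bounds at sampling error $\epsilon$, with unit oracle costs and without logarithms.

| | [DLB+22] | This paper | Lower bound |
|---|---|---|---|
| Factor on $\max_t\eta_t$ | $5^T$ | $\sqrt T$ | $\sqrt T$ |
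| Queries | $5^TTm^4L^4/(\sigma_{\min}^2\epsilon)$ | $mT/\epsilon$ | $mT/\epsilon$, for a stopping time |
| Time | $5^TT^2m^4L^4/(\sigma_{\min}^2\epsilon)$ | $T^2m^3/\epsilon$ | |

For continuation values in $C^n$, Theorem 13 gives $\widetilde O(T^{1+d/(2n)}\epsilon^{-1-d/n})$ queries for every chain on a cube.

Quantum queries, unlike classical paths, cannot be reused from one date to the next. Our algorithm therefore makes each query serve all dates at once. It has three parts.

1. **Preconditioning.** We give less weight to paths whose accumulated leverage is too large. This combines outlier removal [DV04], a contraction like the one for Lewis weights [CP15], a decreasing ridge parameter [KLM+14] and quantum leverage sampling [AG23].
2. **Regression at all dates.** One multivariate quantum estimate [Jor05, CHJ22] gives all the residuals of the current solution. A few classical samples per date then carry the correction through the nonlinear recursion, in the spirit of variance reduction [SWWY18]. The argument of [TVR01] shows that the errors add in squares, and it also bounds the noise of this correction.
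3. **Construction of the stopping time.** We repeat the regression with the maximum replaced by an exponential multiplier step [TB93]. The multipliers indicate where it is safe to stop. For other uses of entropy in optimal stopping, see [DFX24].

## 2 Preliminaries

Let $T\ge2$, $[n]:=\{1,\dots,n\}$ and $D:=mT$. Sums over $t$ range over $[T-1]$. We write $|\cdot|$ for the Euclidean norm and $\mathbb I$ for the identity matrix. The symbols $\mathbb E,\mathbb P$ refer to the path, while $\mathbf E$ averages over the randomness of the algorithm. Stopping times refer to the natural filtration of the chain.

### 2.1 Stochastic optimal stopping problems

The Snell envelope and the continuation values are
$$\mathcal U_T=Z_T,\qquad c_t=\mathbb E[\mathcal U_{t+1}\mid X_t],\qquad \mathcal U_t=\max\{Z_t,c_t\}.$$
Put $g_t:=\mathcal U_t-Z_t$ and $k_t:=\mathcal U_t-c_t$. These are the losses from stopping and from continuing at date $t$. They lie in $[0,1]$, with $g_tk_t=0$ and $g_T=0$.

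**Lemma 3.** *Every stopping time $\tau$ with values in $[T]$ satisfies*
$$c_0-\mathbb E[Z_\tau]=\mathbb E\Big[g_\tau+\sum_{t<\tau}k_t\Big].$$
*In particular, $\mathbb E\sum_tk_t\le1$.*

*Proof.* The process $\mathcal U_t+\sum_{1\le s<t}k_s$ is a martingale with mean $c_0$. Apply optional stopping. For the last claim take $\tau=T$. ∎

### 2.2 The approximation error

The algorithm is given numbers $L,W\ge1$, with $\|e_{t,i}\|_{L^2(\rho_t)}\le L$ for all $t,i$. Define
$$\eta_t:=\min_{|a|\le W}\|a\cdot\vec e_t-c_t\|_{L^2(\rho_t)},\qquad \eta:=\Big(\sum_t\eta_t^2\Big)^{1/2}.$$
Under the assumptions of [DLB+22], take $W=\max\{1,\sigma_{\min}^{-1/2}\}$. The constraint on $a$ then has no effect, because the projection of $c_t$ has norm at most one. We assume neither linear independence nor higher moments of the basis.

The notation $\widetilde O$ hides powers of logarithms of $m,T,L,W$ and of the inverse accuracies and failure probabilities.

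## 3 Quantum algorithm

### 3.1 Computational model

We use the model of [DLB+22]. A *query* is a possibly controlled application of $U$ or $U^\dagger$, where
$$U|\mathbf 0\rangle=\sum_{x\in E^T}\sqrt{\mathbb P[(X_1,\dots,X_T)=x]}\,|x\rangle .$$
It takes time $T\mathcal T_{\rm samp}$. Reversible evaluations of $z_t$ and $e_{t,i}$ take times $\mathcal T_z$ and $\mathcal T_e$.

As in that paper, arithmetic and controlled rotations have unit cost and rounding is neglected. We treat elementary functions, and the inversion of $\kappa\mapsto\kappa+\gamma\ln\kappa$ by bisection, in the same way. No quantum random access memory is used.

We need three known results.

- **(F1) Quantum Monte Carlo** [Mon15]. If a real random variable has variance at most a known $\sigma^2$, its mean can be estimated within $\epsilon$, with failure probability $\delta$, using $\widetilde O(1+\sigma/\epsilon)$ queries and evaluations.
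- **(F2) Amplitude amplification** [BHMT02]. Given a function $h$ with values in $[0,1]$ and positive mean, an exact sample from the law reweighted by $h$ takes $O((\mathbb Eh)^{-1/2})$ queries and evaluations in expectation.
- **(F3) Matrix Chernoff bound** [Tro12]. Consider i.i.d. rank-one orthogonal projectors in dimension at most $D$, with mean $M\succeq q\mathbb I$. For $a\in(0,1)$, the average of $O(\log(2D/\delta)/(qa^2))$ of them lies between $(1-a)M$ and $(1+a)M$ with probability at least $1-\delta$.

We also need a multivariate estimator whose errors in different coordinates are independent. The next lemma is a variant of results in [CHJ22, ACGN23, MOSZ25]. Appendix A proves the form used here.

**Lemma 4.** *Let $0<\varrho\le s$ and $\beta\in(0,1)$, and fix a dimension at most $D$. There is a bounded random vector $\zeta$ with independent centered coordinates and $\mathbf E|\zeta|^2\le\varrho^2$, whose law depends only on these parameters, such that the following holds. An algorithm using $\widetilde O(\sqrt D\,s/(\varrho\beta^3))$ queries and evaluations of a random vector $Y$ has output within total variation distance $\beta$ of $\mathbb EY+\zeta$ whenever $\mathbb E|Y|^2\le s^2$.*

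### 3.2 Preconditioning the basis

Fix a working accuracy $\nu\in(0,1]$. Until the proof of Theorem 10 we assume $\nu\ge\eta$. Set
$$\Lambda:=\frac D{\nu^2},\qquad \alpha:=\frac1{\log_2(4T^2L^2W^2/\nu^2)},\qquad \Gamma:=\frac{2\Lambda}\alpha,\qquad \lambda_*:=\frac{\nu^2}{TW^2}.$$
From now on, replace $\vec e_t(x)$ by zero whenever $|\vec e_t(x)|^2>\Lambda L^2$. By Markov's inequality this event has probability at most $\nu^2/T$ at each date.

Given positive definite matrices $B=(B_t)_{t\in[T-1]}$, define on each path
$$\phi_t:=B_t^{-1/2}\vec e_t(X_t),\qquad \ell_t:=|\phi_t|^2,\qquad w_t:=\min\Big\{1,\Big(\frac{\Lambda}{\ell_1+\dots+\ell_t}\Big)^{1-\alpha}\Big\}.$$
The weights $w_t$ are adapted and nonincreasing in $t$.

To handle a ridge parameter $\lambda>0$, add $m$ artificial *ridge points* to the path space. At the $i$-th one, let $\vec e_t$ be $\sqrt{\lambda m}$ times the $i$-th coordinate vector, define $\phi_t,\ell_t$ as above, and set $w_t=1$ and $Z_t=\mathcal U_t=c_t=0$. Let $\mu$ be the law of the path plus mass $1/m$ at each ridge point. One query gives quantum sampling access to the probability measure $\mu/2$. Put
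$$G_t(B,\lambda):=\lambda\mathbb I+\mathbb E[w_t\vec e_t\vec e_t^{\,\top}],\qquad A_t:=\int w_t\phi_t\phi_t^\top d\mu=B_t^{-1/2}G_t(B,\lambda)B_t^{-1/2}.$$
Call $(B,\lambda)$ *balanced* if $\lambda\ge\lambda_*$ and $\frac12\mathbb I\preceq A_t\preceq2\mathbb I$ for all $t$. Let $\pi$ be the law on pairs $(t,\omega)$ proportional to $\mu(\omega)w_t(\omega)\ell_t(\omega)$, and let $\pi_t$ be its conditional law given $t$.

**Lemma 5.** *For a balanced pair:*

1. *$\sum_tw_t\ell_t\le\Gamma$ everywhere, and $D/4\le\int\sum_tw_t\ell_t\,d\mu\le2D$.*
2. *$\mathbb P[w_{T-1}<1]\le2\nu^2$.*
3. *A sample from $\pi$ costs $\widetilde O(1/\nu)$ expected queries. Obtaining $n$ independent samples from every $\pi_t$ costs $\widetilde O(nT/\nu)$ expected queries in total.*

*Proof.* We have $B_t\succeq G_t/2\succeq\lambda\mathbb I/2$. At a ridge point this gives $\sum_t\ell_t\le2D\le\Gamma$. On a path it gives $H:=\sum_t\ell_t\le2T\Lambda L^2/\lambda_*\le2^{1/\alpha}\Lambda$, so
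$$\sum_tw_t\ell_t\le\int_0^H(\Lambda/y)^{1-\alpha}dy=\frac\Lambda\alpha\Big(\frac H\Lambda\Big)^\alpha\le\Gamma .$$
The integral in part 1 equals $\sum_t\operatorname{tr}A_t$, which lies in $[D/4,2D]$.

If $w_{T-1}<1$, then $H>\Lambda$ and $\sum_tw_t\ell_t\ge w_{T-1}H\ge\Lambda$. Markov's inequality gives part 2.

For part 3, apply (F2) to $\Gamma^{-1}\sum_tw_t\ell_t$, whose mean under $\mu/2$ is at least $D/(8\Gamma)=\alpha\nu^2/16$. Then choose $t$ with probability proportional to $w_t\ell_t$. Each date has probability at least $1/(4T)$, so $O(nT\log T)$ draws suffice in expectation. ∎

**Lemma 6.** *A balanced pair with $\lambda=\lambda_*$ can be found with probability at least $0.95$ using $\widetilde O(D/\nu)$ queries.*

*Proof.* Let $\operatorname{dist}(B,B')$ be the least $r$ such that $2^{-r}B_t\preceq B'_t\preceq2^rB_t$ for all $t$. This is a metric. Moving $B$ by distance $r$ changes each $\ell_t$ by a factor at most $2^r$, and hence each $w_t$ by a factor at most $2^{(1-\alpha)r}$. Therefore
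$$\operatorname{dist}(G(B,\lambda),G(B',\lambda))\le(1-\alpha)\operatorname{dist}(B,B').\tag{1}$$

Start from $\lambda=\Lambda L^2$ and $B_t=\lambda\mathbb I$, which is balanced.

Given a balanced pair, let $A=\bigoplus_tA_t$. The matrix $A/\operatorname{tr}A\succeq\mathbb I/(4D)$ is the mean under $\pi$ of the projector onto $\phi_t$ in block $t$. By (F3), $\widetilde O(D)$ samples estimate it within factors $1\pm\alpha/10$.

The number $\operatorname{tr}A\ge D/4$ is the mean of $2\sum_tw_t\ell_t$ under $\mu/2$. That variable has second moment at most $4\Gamma D$. So (F1) estimates $\operatorname{tr}A$ within the same factors using $\widetilde O(1/\nu)$ queries.

Multiplying the two estimates and conjugating by $B_t^{1/2}$ gives $B'$ with $\operatorname{dist}(B',G(B,\lambda))\le\alpha/3$. In particular $\operatorname{dist}(B,B')\le1+\alpha/3$. Set $\lambda'=\max\{\lambda_*,2^{-\alpha/3}\lambda\}$. By (1),
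$$\operatorname{dist}(B',G(B',\lambda'))\le\frac\alpha3+(1-\alpha)\Big(1+\frac\alpha3\Big)+\frac\alpha3\le1 .$$
Thus $(B',\lambda')$ is balanced, and $\lambda_*$ is reached in $\widetilde O(1)$ steps. A union bound controls the estimation failures. Aborting at a large constant times the bound on the expected cost gives a worst-case query bound. ∎

Fix such a pair. Write $\|y\|_t^2:=\int w_ty^2d\mu$, and let $\Pi_t$ be the corresponding orthogonal projection onto $\{a\cdot\phi_t:a\in\mathbb R^m\}$. Then
$$\Pi_t\mathcal U_{t+1}=\Pi_tc_t,\qquad \sum_t\|c_t-\Pi_tc_t\|_t^2\le3\nu^2 .\tag{2}$$
The identity follows from the Markov property, since $w_t\phi_t$ is adapted. For the inequality, use the coefficient vector that defines $\eta_t$. Truncation adds at most $\nu^2/T$ to its squared error, and the ridge points add at most $\lambda_*W^2=\nu^2/T$.

### 3.3 Regression at all dates

We first approximate a single projection by relaxed randomized Kaczmarz steps [NSW16]. Let $y$ take values in $[-1,1]$ and vanish at the ridge points, and let $h\in(0,1]$. Starting from $a=0$, perform $n=\lceil(4m/h)\ln(4T/\nu^2)\rceil$ updates
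$$a\leftarrow a+h\,\frac{y(\omega)-a\cdot\phi_t(\omega)}{\ell_t(\omega)}\,\phi_t(\omega),$$
each with a fresh $\omega\sim\pi_t$. Denote the final function $a\cdot\phi_t$ by $\widehat\Pi_ty$.

**Lemma 7.** *We have*
$$\|\mathbf E\widehat\Pi_ty-\Pi_ty\|_t\le\frac{\nu^2}T,\qquad \mathbf E\|\widehat\Pi_ty-\Pi_ty\|_t^2\le4h\|y-\Pi_ty\|_t^2+\frac{\nu^2}T .$$

*Proof.* Write $\Pi_ty=a^*\cdot\phi_t$, $r=y-\Pi_ty$ and $x=a-a^*$. Since $\|y\|_t\le1$, we have $|a^*|^2\le2$. The residual $r$ is orthogonal to the components of $\phi_t$. So, conditionally on $x$, the next iterate $x'$ satisfies
$$\mathbf Ex'=\Big(\mathbb I-\frac{hA_t}{\operatorname{tr}A_t}\Big)x,$$
$$\mathbf E|x'|^2\le|x|^2-\frac{(2h-h^2)\,x^\top A_tx}{\operatorname{tr}A_t}+\frac{h^2\|r\|_t^2}{\operatorname{tr}A_t}\le\Big(1-\frac h{2\operatorname{tr}A_t}\Big)|x|^2+\frac{h^2\|r\|_t^2}{\operatorname{tr}A_t}.$$
Let $q=(1-h/(4m))^n\le\nu^2/(4T)$. After $n$ steps, $|\mathbf Ex|\le\sqrt2\,q$ and $\mathbf E|x|^2\le2q+2h\|r\|_t^2$. Both claims follow from $\|x\cdot\phi_t\|_t^2\le2|x|^2$. ∎

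Next we approximately solve the backward recursion
$$v_T=Z_T,\qquad f_t=\Pi_tv_{t+1},\qquad v_t=\psi_t(f_t).$$
Here $\psi_t:\mathbb R\to[0,1]$ is a computable map that may depend on the path and is zero at the ridge points. Ordinary value regression corresponds to $\psi_t(y)=\min\{1,\max\{Z_t,y\}\}$.

> **Algorithm 1: $\mathtt{Sweep}(\psi,K,\beta)$, for $K\ge1$ and $\beta\in(0,1)$.**
>
> Set $h=1/(1600K)$, $\varrho_j^2=\nu^2+0.9^jT$ and $s_j^2=1280K\Gamma\varrho_j^2/\beta$. Let $J$ be the least integer with $0.9^JT\le\nu^2$. Initialize all $f^0_t$ and $v^0_t$, including $v^0_T$, to zero.
>
> For $j=1,\dots,J$:
>
> 1. Apply Lemma 4 with parameters $(s_j,\varrho_j,\beta)$, under $\mu/2$, to
> $$Y^j=\big(2w_t\phi_t\,(v^{j-1}_{t+1}-f^{j-1}_t)\big)_{t\in[T-1]}.$$
> Call the result $(\widetilde b^j_t)_{t\in[T-1]}$.
> 2. Set $v^j_T=Z_T$. For $t=T-1,\dots,1$, using fresh samples, set
> $$f^j_t=f^{j-1}_t+\tfrac12\widetilde b^j_t\cdot\phi_t+\widehat\Pi_t(v^j_{t+1}-v^{j-1}_{t+1}),\qquad v^j_t=\psi_t(f^j_t).$$
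>
> Output the coefficient vectors of $f_t:=f^J_t$.

We have $\sqrt D\,s_j/\varrho_j=O(\sqrt{KD\Gamma/\beta})$ and $\sqrt{D\Gamma}=\widetilde O(D/\nu)$. By Lemmas 4 and 5, a sweep therefore costs $\widetilde O(D/\nu)$ expected queries when $K$ and $1/\beta$ are polylogarithmic.

In the *ideal execution*, step 1 returns exactly the mean of $Y^j$ plus a fresh noise vector $\zeta^j$ with the law from Lemma 4. We analyze this execution first, and compare it with the real one in Theorem 10.

**Lemma 8.** *Let $\psi$ be possibly random, but independent of the randomness of the sweep. Suppose there are $\Delta_t\ge0$ such that, on every path,*
$$(\psi_t(y)-\mathcal U_t)^2\le(y-c_t)^2+\Delta_t\quad\text{for all }y\in\mathbb R,\qquad\text{and}\qquad \mathbf E\,\mathbb E\sum_tw_t\Delta_t\le K\nu^2 .\tag{3}$$
*Then, in the ideal execution,*
$$\mathbf E\,\mathbb E\sum_tw_t\big[(f_t-c_t)^2-(\psi_t(f_t)-\mathcal U_t)^2\big]\le140\nu^2 .\tag{4}$$
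*Moreover, each $Y^j$ has second moment at most $s_j^2$ with probability at least $1-\beta$.*

*Proof.* Define
$$\xi^j_t:=f^j_t-\Pi_tv^j_{t+1},\qquad u^j_t:=v^j_t-\mathcal U_t,$$
$$N_j:=\sum_t\mathbf E\|\xi^j_t\|_t^2,\qquad Q_j:=\sum_t\mathbf E\|u^j_{t+1}-\Pi_tu^j_{t+1}\|_t^2 .$$
Then $\xi^0_t=0$ and $Q_0\le T$. Each $u^j_t$ is bounded by one and vanishes at the ridge points.

*Step 1: the errors are almost centered.* If $\xi^{j-1}_t=x\cdot\phi_t$, then block $t$ of the mean of $Y^j$ is $-A_tx$. Hence
$$\xi^j_t=R_t\xi^{j-1}_t+\tfrac12\zeta^j_t\cdot\phi_t+(\widehat\Pi_t-\Pi_t)(v^j_{t+1}-v^{j-1}_{t+1}),\tag{5}$$
where $R_t$ acts on coefficients as $\mathbb I-A_t/2$. This matrix commutes with $A_t$, so $R_t$ has norm at most $3/4$ for $\|\cdot\|_t$.

Let $\mathcal G_t$ be generated by $\psi$ and by the noise blocks and samples of all dates after $t$, in all rounds. By backward induction, every $v^j_{t+1}$ is $\mathcal G_t$-measurable. The noise and samples of date $t$ are independent of $\mathcal G_t$. Taking conditional expectations in (5) and using Lemma 7 gives
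$$\|\mathbf E[\xi^j_t\mid\mathcal G_t]\|_t\le4\nu^2/T .\tag{6}$$

*Step 2: an energy inequality.* Let $j\ge1$. By (2),
$$f^j_t-c_t=(\Pi_tu^j_{t+1}+\xi^j_t)-(c_t-\Pi_tc_t),$$
and the two brackets are orthogonal. By (6), the cross term inside the first bracket has expectation at most $8\nu^2/T$. Summing over $t$ and using (2) and Pythagoras,
$$\sum_t\mathbf E\|f^j_t-c_t\|_t^2+Q_j\le\sum_t\mathbf E\|u^j_{t+1}\|_t^2+N_j+11\nu^2 .$$
We have $u^j_T=0$, and $\|u^j_{t+1}\|_t^2\le\|u^j_{t+1}\|_{t+1}^2+\mathbb E[w_t-w_{t+1}]$ for $t\le T-2$. The last terms sum to at most $2\nu^2$ by Lemma 5. Therefore
$$\sum_t\mathbf E\big[\|f^j_t-c_t\|_t^2-\|u^j_t\|_t^2\big]+Q_j\le N_j+13\nu^2 .\tag{7}$$
The ridge points contribute nonnegatively to the sum on the left, so that sum is at least $-K\nu^2$ by (3). Together with $Q_0\le T$, this gives
$$Q_j\le N_j+14K\varrho_j^2\qquad(j\ge0).\tag{8}$$

*Step 3: contraction.* Apply $\|x+y\|^2\le\frac43\|x\|^2+4\|y\|^2$ to (5), with $x=R_t\xi^{j-1}_t$. The vector $\zeta^j_t$ is centered and independent of the last term of (5). Also $v^j_{t+1}-v^{j-1}_{t+1}=u^j_{t+1}-u^{j-1}_{t+1}$. Lemma 7 yields
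$$N_j\le\tfrac34N_{j-1}+4\big[\tfrac12\varrho_j^2+\nu^2+8h(Q_j+Q_{j-1})\big].$$
Insert (8), $32h=1/(50K)$ and $\varrho_{j-1}^2\le\varrho_j^2/0.9$. We obtain $0.98N_j\le0.77N_{j-1}+6.6\varrho_j^2$, and so $N_j\le0.8N_{j-1}+7\varrho_j^2$. By induction,
$$N_j\le63\varrho_j^2 .\tag{9}$$
In particular $N_J\le126\nu^2$. Dropping $Q_J$ and the ridge points from (7) proves (4).

*Step 4: second moments.* For each round, with the superscript omitted, (2) gives
$$v_{t+1}-f_t=(\mathcal U_{t+1}-c_t)+(c_t-\Pi_tc_t)+(u_{t+1}-\Pi_tu_{t+1})-\xi_t .$$
The first term is bounded by one, and $\int\sum_tw_t^2\ell_t\,d\mu\le2D\le\Gamma\nu^2$. For the other three terms use $w_t^2\ell_t\le\Gamma w_t$. By (2), (8) and (9),
$$\mathbf E\int|Y^j|^2\,\frac{d\mu}2\le8\Gamma(4\nu^2+Q_{j-1}+N_{j-1})\le1152K\Gamma\varrho_{j-1}^2\le\beta s_j^2 .$$
Markov's inequality finishes the proof. ∎

### 3.4 Quantum least squares Monte Carlo algorithm

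We now build the stopping time. In view of Lemma 3, define the losses from stopping too early and too late by
$$\operatorname{Early}(\tau):=\mathbb E\sum_tw_tg_t\mathbf 1\{\tau=t\},\qquad \operatorname{Late}(\tau):=\mathbb E\sum_{t<\tau}w_tk_t .$$
Each phase of the next algorithm halves a bound on the second loss at a small cost in the first. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

> **Algorithm 2: quantum LSM at working accuracy $\nu$.**
>
> Compute a balanced pair by Lemma 6. Set $\tau=T$, $I=\lceil10(1+\ln(T/\nu))\rceil$, $K=420I$ and $\beta=1/(40IJ\log_2(2/\nu))$.
>
> For $P=1,\frac12,\frac14,\dots$, as long as $P\ge\nu$:
>
> 1. Set $\gamma=700\nu^2/P$ and $p^1_t=P/T$.
> 2. For $i=1,\dots,I$:
>    - On $\{t\ge\tau\}$, let $\psi_t(y)=\operatorname{clip}(\max\{Z_t,y\})$.
>    - On $\{t<\tau\}$, let $\psi_t(y)=\operatorname{clip}(y+\kappa_t(y))$, where $\kappa_t(y)$ is the unique positive solution of
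>    $$\kappa+\gamma\ln(\kappa/p^i_t)=Z_t-y .$$
>    - Compute $f=\mathtt{Sweep}(\psi,K,\beta)$. On $\{t<\tau\}$, define
>    $$\kappa^i_t=\kappa_t(f_t),\qquad S^i_t=\mathbf 1\{\kappa^i_1+\dots+\kappa^i_t\le P/10\},\qquad p^{i+1}_t=(1+S^i_t)\kappa^i_t .$$
> 3. Draw $i\in[I]$ and $\vartheta\in[0,P/10]$ uniformly and independently. Replace $\tau$ by the first $t<\tau$ with $\kappa^i_1+\dots+\kappa^i_t>\vartheta$, on the paths where such a $t$ exists.
>
> Output $\tau$.

By induction all these processes are adapted, so $\tau$ is a stopping time. Its classical description consists of the coefficient vectors from $\widetilde O(1)$ sweeps and the draws $(i,\vartheta)$. Given the payoffs and basis values along a path, all the processes can be evaluated online with $\widetilde O(m)$ operations per date.

**Lemma 9.** *Given a balanced pair, the ideal execution of Algorithm 2 satisfies (3) at every sweep, and $\mathbf E\big[c_0-\mathbb E[Z_\tau]\big]=O(\nu)$.*

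*Proof.* Let $\operatorname{kl}(k,p):=k\ln(k/p)-k+p\ge0$, with $0\ln0=0$.

*Step 1: a pointwise inequality.* Fix a path and a date $t<\tau$, and drop the indices. Put $v=y+\kappa$, where $\kappa=\kappa_t(y)$. Then
$$v-\mathcal U=\gamma\ln(p/\kappa)-g,\qquad y-c=(v-\mathcal U)-(\kappa-k).$$
Since $gk=0$,
$$(v-\mathcal U)^2-(y-c)^2\le2(v-\mathcal U)(\kappa-k)=2\gamma(\kappa-k)\ln(p/\kappa)-2g\kappa .$$
Direct expansion gives $(\kappa-k)\ln(p/\kappa)=\operatorname{kl}(k,p)-\operatorname{kl}(k,\kappa)-\operatorname{kl}(\kappa,p)$. Clipping does not increase the distance to $\mathcal U\in[0,1]$. Hence
$$(\psi(y)-\mathcal U)^2-(y-c)^2\le2\gamma\big[\operatorname{kl}(k,p)-\operatorname{kl}(k,\kappa)\big]-2g\kappa .\tag{10}$$
For $t\ge\tau$ the left side is at most zero, because the maximum is 1-Lipschitz.

*Step 2: one phase.* Suppose the phase starts with $\mathbf E\operatorname{Late}(\tau)\le P$. For $P=1$ this holds by Lemma 3. Write $\langle F\rangle:=\mathbf E\,\mathbb E\sum_{t<\tau}w_tF_t$ and $\Phi_i:=\langle\operatorname{kl}(k,p^i)\rangle$. Since $k_t\le1$,
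$$\Phi_1\le P\ln(T/P)+P\le IP/10 .$$
We prove by induction on $i\in[I]$ that
$$\Phi_{i+1}+\ln2\,\langle S^ik\rangle+\gamma^{-1}\langle g\kappa^i\rangle\le\Phi_i+P/5 .\tag{11}$$
The earlier instances of (11) give $\Phi_i\le0.3IP$. Take $\Delta_t=2\gamma\operatorname{kl}(k_t,p^i_t)\mathbf 1\{t<\tau\}$. By (10), condition (3) holds for sweep $i$, because $2\gamma\Phi_i\le420I\nu^2$. Combining (4) with (10),
$$\langle\operatorname{kl}(k,\kappa^i)\rangle+\gamma^{-1}\langle g\kappa^i\rangle\le\Phi_i+\frac{140\nu^2}{2\gamma}=\Phi_i+\frac P{10}.$$
Furthermore,
$$\operatorname{kl}(k_t,p^{i+1}_t)=\operatorname{kl}(k_t,\kappa^i_t)+S^i_t(\kappa^i_t-k_t\ln2),$$
and $\sum_{t<\tau}S^i_t\kappa^i_t\le P/10$ on every path. This proves (11).

Summing (11) over $i$ gives
$$\frac1I\sum_{i=1}^I\big(\ln2\,\langle S^ik\rangle+\gamma^{-1}\langle g\kappa^i\rangle\big)\le0.3P .\tag{12}$$
Let $\tau'$ be the stopping time produced by the phase. If $t<\tau'$, then $t<\tau$ and $S^i_t=1$ for the selected $i$. For a fixed path, index $i$ and date $t<\tau$, the probability over $\vartheta$ that $\tau'=t$ is at most $10\kappa^i_t/P$. Thus (12) implies
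$$\mathbf E\operatorname{Late}(\tau')\le\frac{0.3P}{\ln2}\le\frac P2,\qquad \mathbf E\operatorname{Early}(\tau')\le\mathbf E\operatorname{Early}(\tau)+3\gamma .$$

*Step 3: all phases.* Initially $\operatorname{Early}(\tau)=0$. The final stopping time therefore satisfies
$$\mathbf E\operatorname{Late}(\tau)\le\nu,\qquad \mathbf E\operatorname{Early}(\tau)\le\sum_P\frac{2100\nu^2}P\le4200\nu .$$
To remove the weights, let $\sigma$ be the first date with $w_t<1$, or $T$ if there is none. It is a stopping time, and $\mathbb P[\sigma<T]\le2\nu^2$. Hence $\mathbb E[Z_\tau]\ge\mathbb E[Z_{\tau\wedge\sigma}]-2\nu^2$. Applying Lemma 3 to $\tau\wedge\sigma$ gives
$$c_0-\mathbb E[Z_\tau]\le\operatorname{Early}(\tau)+\operatorname{Late}(\tau)+4\nu^2 .\qquad∎$$

**Theorem 10.** *There is an absolute constant $C$ such that the following holds. In the setting of Sections 2 and 3.1, given $\epsilon,\delta\in(0,1)$ and $L,W$, but not $\eta$, a quantum algorithm outputs a number $\widetilde{\mathcal U}_0$ and a classical description of a stopping time $\tau$. With probability at least $1-\delta$,*
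$$|\widetilde{\mathcal U}_0-\mathcal U_0|\le\epsilon+C\eta\qquad\text{and}\qquad \mathbb E[Z_\tau]\ge\mathcal U_0-\epsilon-C\eta .$$
*The algorithm makes $\widetilde O(mT/\epsilon)$ queries and runs in time*
$$\widetilde O\Big(\frac{mT^2}\epsilon\big(\mathcal T_{\rm samp}+\mathcal T_z+m\mathcal T_e+m^2\big)\Big).$$

*Proof.* First consider one run of Algorithm 2 with $\nu\ge\eta$. It performs $\widetilde O(1)$ sweeps, with $K$ and $1/\beta$ polylogarithmic. Abort, returning $\tau=T$, if it meets a singular matrix or exceeds a budget of $\widetilde O(D/\nu)$ queries. For a suitable budget, preconditioning fails or the budget is exceeded with probability at most $0.1$.

Given a balanced pair, couple the real and ideal executions call by call. They can first differ at a call to Lemma 4 in two ways: its second-moment condition fails in the ideal execution, or the coupling of the outputs fails. By Lemmas 4, 8 and 9, each event has probability at most $\beta$. There are at most $IJ\log_2(2/\nu)$ calls, so the executions agree with probability at least $0.95$.

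The loss $c_0-\mathbb E[Z_\tau]$ is nonnegative. By Lemma 9 and Markov's inequality, it is at most $C_1\nu$ with probability at least $3/4$ in the ideal execution, for an absolute constant $C_1\ge1$. The real run therefore achieves this loss with probability at least $1/2$.

Now try $\nu=1,\frac12,\frac14,\dots$, down to the first value at most $\epsilon/(2C_1)$. For each value, make $\lceil\log_2(2/\delta)\rceil$ independent runs with the above budget. Every run returns a stopping time, even if $\nu<\eta$. Add the candidate $\tau=0$. Using (F1), estimate the expected payoff of every candidate within $\epsilon/4$, with total failure probability $\delta/2$. Output the candidate with the largest estimate, together with that estimate.

If $\eta>1$, the required bounds hold whenever the estimates are accurate. Otherwise the smallest tried $\nu\ge\eta$ satisfies $C_1\nu\le\epsilon/2+2C_1\eta$. Since $\mathcal U_0=\max\{Z_0,c_0\}$, with probability at least $1-\delta/2$ some candidate is within this amount of optimal. Both bounds follow with $C=2C_1$.

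The query costs sum to $\widetilde O(D/\epsilon)$. Each query is accompanied by $O(1)$ evaluations of the processes along a path. An evaluation takes time $\widetilde O(T(\mathcal T_z+m\mathcal T_e+m^2))$, where $m^2$ accounts for multiplication by $B_t^{-1/2}$. The matrix factorizations take total time $\widetilde O(Tm^3)$, and the registers in Lemma 4 take $\widetilde O(D^2/\epsilon)$ gates. ∎

## 4 Lower bounds

The first bound uses the adversary method [Amb02]. It is related to the lower bound for learning a distribution in [Ape21].

**Theorem 11.** *Let $m,T\ge2$ and $0<\epsilon\le1/80$. There is a family of instances with common payoffs, a common orthonormal basis, $L=W=1$ and $\eta=0$, with the following property. Any algorithm that outputs a classical description of an $\epsilon$-optimal stopping time, with probability at least $2/3$ on every instance, makes $\Omega(mT/\epsilon)$ quantum queries. A classical algorithm needs $\Omega(mT/\epsilon^2)$ paths.*

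*Proof.* Let $n=(m-1)(T-1)$ and $b=20\epsilon$. The instances are indexed by signs $s_j\in\{\pm1\}$, for $j=(t,i)\in[T-1]\times[m-1]$.

The chain starts in a state *wait*, and with probability $1/2$ stays there. Otherwise it follows a uniformly random scenario $j=(t,i)$. It waits until it enters the decision state $i$ at date $t$. At date $t+1$ it moves to *win* with probability $\frac12+s_jb$, and to *end* otherwise. Afterwards it is in *end*. This is a Markov chain. The payoff is $\frac12$ in decision states, $1$ in *win*, and $0$ elsewhere.

The continuation values vanish at *win* and *end*. So the normalized indicators of *wait* and of the decision states form a basis as required.

A stopping time determines a guess for each sign: guess $s_j=+1$ if it continues past the decision state in scenario $j$, and $s_j=-1$ otherwise. Each wrong guess loses at least $b/(2n)$. An $\epsilon$-optimal stopping time thus has at most $n/10$ wrong guesses. If $p_{s,j}$ is the probability that the algorithm guesses $s_j$ wrongly, then its average over $s$ and $j$ satisfies $\bar p\le\frac13+\frac23\cdot\frac1{10}=0.4$.

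Defer all measurements, and let $|\Psi_s\rangle$ be the state of the algorithm. Let $s^j$ be $s$ with sign $j$ flipped. Splitting the final states according to the guess for $j$ gives
$$|\langle\Psi_s|\Psi_{s^j}\rangle|\le\sqrt{p_{s,j}(1-p_{s^j,j})}+\sqrt{p_{s^j,j}(1-p_{s,j})}.$$
By Cauchy–Schwarz, the average final overlap is at most $2\sqrt{\bar p(1-\bar p)}<0.98$.

Choose the oracle as a product of three unitaries. The first prepares the superposition of scenarios. The second rotates an outcome qubit by the angle $\pi/4+s_j\theta$ in scenario $j$, where $\sin2\theta=2b$, so that $\theta=O(\epsilon)$. The third is a fixed permutation taking scenario and outcome to the path. Only the second depends on $s$.

Let $P_j$ project onto scenario $j$. The rotations for $s$ and $s^j$ differ only on the range of $P_j$, and by at most $2\theta$ in norm. One application therefore changes the overlap by at most
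$$2\theta\|P_j\Psi_s\|\,\|P_j\Psi_{s^j}\|\le\theta\big(\|P_j\Psi_s\|^2+\|P_j\Psi_{s^j}\|^2\big).$$
The average of this bound over $s$ and $j$ is at most $2\theta/n$. The same holds for inverse and controlled queries. The overlap starts at one, so at least $0.01n/\theta=\Omega(mT/\epsilon)$ queries are needed.

Finally, $N$ classical paths can be obtained by measuring $N$ copies of the path state. For $s$ and $s^j$, these copies have overlap
$$\Big(1-\frac{1-\cos2\theta}{2n}\Big)^N\ge1-\frac{N\theta^2}n .$$
Hence $N\ge0.02n/\theta^2$. ∎

**Theorem 12.** *Fix $T\ge2$, $0<\epsilon\le1/80$ and $m=L=W=1$. No quantum algorithm whose number of queries is bounded independently of the state space satisfies, with probability at least $0.9$ on every instance,*
$$|\widetilde{\mathcal U}_0-\mathcal U_0|\le\epsilon+\tfrac1{80}\sqrt T\,\max_t\eta_t .$$

*Proof.* Deciding whether a function $F:[n]\to[2n]$ is one-to-one or two-to-one requires $\Omega(n^{1/3})$ quantum queries [AS04]. Let $b=80\epsilon$, and draw known independent uniform bits $r_1,\dots,r_n$.

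With probability $1/2$ the chain always waits. Otherwise, for a uniform pair $(t,i)\in[T-1]\times[n]$, it enters a decision state labelled $F(i)$ at date $t$. It enters an outcome state labelled $i$ at date $t+1$, and then ends. Decision states pay $b/2$, outcome state $i$ pays $br_i$, and all other states pay zero.

This is a Markov chain: from decision label $y$, the next label is uniform on $F^{-1}(y)$. Since the path determines $(t,i)$, its oracle can be implemented with $O(1)$ queries to $F$.

Use the normalized indicator of *wait* as the only basis function. The decision states have total probability $1/(2(T-1))\le1/T$ at each date, so $\eta_t\le b/\sqrt T$. The promised error is therefore at most $b/40$.

As $n\to\infty$, the value converges in probability to $3b/8$ if $F$ is one-to-one, and to $5b/16$ if $F$ is two-to-one. These limits differ by more than $2\cdot b/40$. The algorithm would thus solve the collision problem with a bounded number of queries, a contradiction. ∎

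## 5 Linear spaces of piecewise polynomials

Because Theorem 10 needs no lower bound on the Gram matrices, the basis can be chosen for its approximation properties alone.

**Theorem 13.** *Fix integers $n,d\ge1$ and a known $M\ge1$. Suppose that $E\subset[0,1]^d$ and that each $c_t$ extends to a $C^n$ function on the cube whose partial derivatives of order at most $n$ are bounded by $M$. Then, with probability at least $1-\delta$, one can find the value within $\epsilon$ and an $\epsilon$-optimal stopping time using*
$$\widetilde O\big(T^{1+d/(2n)}\epsilon^{-1-d/n}\big)\ \text{queries}.$$
*If $\mathcal T_{\rm samp},\mathcal T_z=O(1)$, the time is $\widetilde O(T^{2+d/n}\epsilon^{-1-2d/n})$.*

*Conversely, if $M$ is large enough in terms of $n,d$, and $\epsilon\le1/80$, finding such a stopping time with probability $2/3$ requires $\Omega(T\epsilon^{-1-d/n})$ queries.*

*Proof.* Divide the cube into $q^d$ equal cells. On each cell use the monomials of degree less than $n$ centered in that cell, extended by zero. Then $m\le(nq)^d$ and $L=1$.

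Taylor's theorem gives $\eta_t\le M(d/q)^n$ with $W=M\sqrt m$. Choose $q=\lceil d(2CM\sqrt T/\epsilon)^{1/n}\rceil$, so that $C\eta\le\epsilon/2$ and $m=O((\sqrt T/\epsilon)^{d/n})$. Apply Theorem 10 with accuracy $\epsilon/2$.

Each vector $\vec e_t$, including those at ridge points, is supported on the coordinates of one cell. All matrices in Lemma 6 are therefore block diagonal with blocks of constant size. This reduces the term $m^2$ in the time bound to $m$, which gives the stated time.

For the lower bound, use the chains of Theorem 11. Place the decision states on a grid of spacing $b^{1/n}$ in $[0,\frac14]^d$, so that there are $\Omega(\epsilon^{-d/n})$ of them. Place the other three states at fixed distinct points outside $[0,\frac34]^d$.

To extend $c_t$, first take a smooth function with uniformly bounded derivatives that equals $\frac12$ on $[0,\frac14]^d$ and has the right values at those three points. Add disjoint bumps of radius $b^{1/n}/3$ and height $\pm b$ at the grid points. Their derivatives of order at most $n$ are bounded in terms of $n$ and $d$. Theorem 11 now gives the claim. ∎

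For fixed $d$ and $M$, the same construction has polylogarithmic $m$ when $n=\Theta(\log(T/\epsilon)/\log\log(T/\epsilon))$. It then uses $\widetilde O(T/\epsilon)$ queries and $\widetilde O(T^2/\epsilon)$ time. The corresponding time in [DLB+22] is $\widetilde O(5^T/\epsilon)$.

## 6 Conclusions

With a quantum path oracle and $m$ basis functions that represent the continuation values, the query complexity of finding an $\epsilon$-optimal stopping time is $\widetilde\Theta(mT/\epsilon)$. When the representation is only approximate, the best possible factor on the largest approximation error is $\Theta(\sqrt T)$.

Two questions remain open here. The query lower bound concerns stopping times, so estimating only the value may allow a better dependence on $m$ and $T$. We also have no matching lower bound on the running time. The constants and logarithmic factors are large, and we have not tried to optimize them.

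## Appendix A. Proof of Lemma 4

We use Jordan's gradient algorithm [Jor05] with a random phase offset, as in [ACGN23]. Rescale so that $s=1$, and write $\bar y=\mathbb EY$. Thus $\varrho\le1$ and $|\bar y|\le1$.

Let $N=\lceil\sqrt{8D/\beta}/\varrho\rceil$. Define a unit vector $(a_l)_{l\in\mathbb Z}$ by $a_l\propto\max\{N-|l|,0\}$. Since $\sum_{|l|<N}(N-|l|)^2=(2N^3+N)/3$,
$$\sum_l(a_l-a_{l-1})^2\le3/N^2 .\tag{13}$$
For each coordinate, prepare $\sum_la_l|l\rangle$ in a register whose dimension $N'$ is a power of two in $[2N,4N)$. This takes $\widetilde O(DN)$ gates. Let $u$ denote the vector of register values.

*Applying the phase.* Under the squared amplitudes, the coordinates of $u$ are independent, centered and bounded by $N$. So the average over $u$ of $\mathbb E(u\cdot Y)^2$ is at most $N^2$. Put $\beta'=\beta/4$. Outside a set of values $u$ of probability at most $\beta'^2$, we have $\mathbb E(u\cdot Y)^2\le(N/\beta')^2$.

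Controlled on $u$, run (F1) on $u\cdot Y$ with measurements deferred. Use $\sigma=N/\beta'$, accuracy $\beta'$ and failure probability $\beta'^2$. Apply the phase $e^{ix}$, where $x$ is the estimate, and undo the computation. This costs $\widetilde O(N/\beta^2)$ queries.

Compare the result with an exact application of $e^{iu\cdot\bar y}$. The squared error is at most $\beta'^2+4\beta'^2$ for each nonexceptional $u$, and at most $4$ for the others. The total error in norm is therefore at most $3\beta'$. With the exact phase, the state is a product over the coordinates $j$, with factors $\sum_la_le^{il\bar y_j}|l\rangle$.

*Measuring.* Independently in each register, draw $\vartheta$ uniformly from $[0,2\pi)$ and apply $|l\rangle\mapsto e^{-il\vartheta}|l\rangle$. Apply the inverse Fourier transform and measure, obtaining $r$. Output $\vartheta+2\pi r/N'$, reduced to $(-\pi,\pi]$.

On the product state, the output is $\bar y_j+\zeta_j$ modulo $2\pi$. The $\zeta_j\in(-\pi,\pi]$ are independent, with the even density
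$$x\mapsto\frac1{2\pi}\Big|\sum_la_le^{ilx}\Big|^2 .$$
On this interval $x^2\le\frac{\pi^2}4|e^{ix}-1|^2$. Parseval's identity and (13) give $\mathbf E\zeta_j^2\le8/N^2$. Hence $\mathbf E|\zeta|^2\le\beta\varrho^2$.

Reduction modulo $2\pi$ has an effect only if some $|\zeta_j|>2$, which has probability at most $\beta/4$. The total variation distance from $\bar y+\zeta$ is thus at most $3\beta'+\beta/4=\beta$. ∎
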